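# The Guidance Tax Is a Square Root: A Barrier for Every Sampler and a Solver That Meets It

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance with weight $w$ makes the sampling ODE of a diffusion model stiff. On a commuting Gaussian model, Zhang [1] showed that DDIM needs a number of steps linear in $w$. He proposed a fitted step and proved its accuracy on one type of coordinate, with a constant that grows with $w$. We determine the dependence on $w$ for the best possible sampler. Every sampler, including adaptive and randomized ones, needs $\Omega(\sqrt{w\log(1/\varepsilon)})$ denoiser evaluations to reach normalized Wasserstein error $\varepsilon\le10^{-3}$, once $w\gtrsim\log(1/\varepsilon)$ and the dimension is large. Conversely, an explicit solver with no spectral information needs only $O(\sqrt{1+w}\,\log^3(1/\varepsilon))$ evaluations. This count is independent of the dimension and of both ends of the noise range, and the covariances may be singular and need not commute. At fixed accuracy the cost of guidance is therefore $\Theta(\sqrt w)$. We also show that the worst-case error of the fitted step on the whole model has exact order $\min\{1,(1+w)h\}$ at step size $h$. All results concern exact denoisers of centered Gaussians.

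## 1 Introduction

Classifier-free guidance (CFG) [3] drives the probability-flow ODE with $D_w=(1+w)D_{\rm c}-wD_{\rm u}$, a combination of a conditional and an unconditional denoiser. Extending his analysis of unguided samplers [2], Zhang [1] studied this flow for two Gaussians with commuting, ordered covariances. His guided clock barrier says that DDIM [4] amplifies the guided residual on the discriminative layer once the step in $\log\sigma$ exceeds $\log(1+2/w)$. A uniform mesh thus needs on the order of $w\Lambda$ steps, where $\Lambda=\log(\sigma_{\max}/\sigma_{\min})$. He calls this the guidance tax. Our question is: *how much of this tax must every sampler pay?*

**What the fitted step leaves open.** The repair in [1] changes one coefficient of DDIM and removes the instability. Its accuracy theorem covers a single coordinate with zero class variance. There it bounds the Wasserstein error by $e^{w(w+2)h/2}-1$ times the root mean square of the initial state. Accuracy on the whole model is left as future work, and the bound is not uniform in $w$.

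**A square root is necessary and sufficient.** On a Gaussian model, a denoiser evaluation applies a resolvent of a covariance. With $N$ evaluations, a sampler can in effect apply rational functions of degree $N$ with negative poles. The guided flow separates variances that differ by about $1/w$, and such functions need degree $\sqrt w$ to do that.

The difficulty in attaining this rate is that, without commutation, the stiff directions rotate as the noise decreases. We show that the guidance matrix evolves by a congruence. As a result, trajectories are analytic with bounds independent of $w$, and an accelerated collocation method can follow them.

**Contributions.**

- **Structure without commutation.** We prove two matrix identities (Proposition 1) and deduce regularity that is uniform in $w$ (Proposition 2).
- **A barrier for every sampler.** Theorem 1 gives the lower bound $\frac1{30}\sqrt{w\log(1/\varepsilon)}$. It holds inside the commuting model of [1] and concerns only the law of the output.
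- **A solver that meets it.** Theorem 2 gives the upper bound $C\sqrt{1+w}\log^3(1/\varepsilon)$, with no factor $\Lambda$ or $\log w$.
- **The exact rate of the fitted step.** Theorem 3 supplies the whole-model accuracy theory asked for in [1]. It also shows that the fitted step still needs order $w$ steps to be accurate, on any mesh.

The limits of these statements are set out in Section 5.

## 2 The guided flow and its regularity

**The model problem.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the Loewner order. We put $g=1+w$, with $w\ge0$. The letters $c,C$ denote positive absolute constants.

**Hypothesis 1 (ordered class–marginal pair).** The class and marginal laws on $\mathbb R^d$ are $\mathcal N(0,C_{\rm c})$ and $\mathcal N(0,C_{\rm u})$, with $0\preceq C_{\rm c}\preceq C_{\rm u}\preceq I$.

The last inequality only fixes the unit of length. Up to this choice, Hypothesis 1 is the hypothesis of [1] with commutation removed.

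**The flow.** Let $\sigma(\lambda)=\sigma_{\max}e^{-\lambda}$, so that sampling runs over $0\le\lambda\le\Lambda$. Put
$$A=\sigma^2(C_{\rm c}+\sigma^2I)^{-1},\qquad B=\sigma^2(C_{\rm u}+\sigma^2I)^{-1},\qquad Q=A-B .$$
The denoisers are $D_{\rm c}=(I-A)x$ and $D_{\rm u}=(I-B)x$. The guided flow $dx/d\sigma=(x-D_w)/\sigma$ becomes
$$x'=-Mx,\qquad M=A+wQ,\qquad x(0)=x_0, \tag{1}$$
where primes denote $d/d\lambda$. We consider (1) for all $\lambda\ge0$.

Let $\alpha=\sigma^2/(1+\sigma^2)$. Inversion reverses the Loewner order, so $\alpha I\preceq B\preceq A\preceq I$. Define
$$\rho(\lambda)=\Bigl(\frac{1+\sigma^2}{1+\sigma_{\max}^2}\Bigr)^{1/2},\qquad z=x/\rho .$$
Since $\rho'=-\alpha\rho$,
$$z'=-\widetilde Mz,\qquad 0\preceq\widetilde M:=M-\alpha I\preceq\frac{g}{1+\sigma^2}\,I. \tag{2}$$
In particular $|x(\lambda)|\le\rho(\lambda)|x_0|$.

**Error and cost.** As in [1], the reference is the exact guided flow. Let $\pi_w$ be the law of $x(\Lambda)$ when $x_0\sim\mathcal N(0,\sigma_{\max}^2I)$. A pathwise bound $|\hat x-x(\Lambda)|\le\varepsilon\rho(\Lambda)|x_0|$ implies
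$$W_2(\mathrm{Law}(\hat x),\pi_w)\le\varepsilon\sqrt{(1+\sigma_{\min}^2)\,d}. \tag{3}$$
The factor $\rho(\Lambda)$ thus puts the error on the scale of the data, however large the initial noise is.

An *evaluation* returns $D_{\rm c}(v,\sigma)$ and $D_{\rm u}(v,\sigma)$ at a chosen $v\in\mathbb R^d$ and $\sigma>0$. A *sampler* is any measurable, possibly randomized procedure that makes evaluations adaptively and returns a vector $\hat x$.

**Proposition 1 (two identities).** *Under Hypothesis 1, with $S=A+B-I$,*
$$Q'=SQ+QS. \tag{4}$$
*Along any solution of (1), the energy $E=\langle x,Mx\rangle$ satisfies*
$$E'=-2E-2w(1+w)|Qx|^2. \tag{5}$$

*(All proofs are in Appendix A.)*

By (4), one change of variables, independent of $w$, freezes the stiff quadratic form. By (5), the energy decays at least like $\sigma^2$ at every weight. The next result rests on these two facts.

**Proposition 2 (regularity uniform in $w$).** *Assume Hypothesis 1 and let $R(\lambda)=\frac1{25}\min\{1,\max\{\lambda,1/g\}\}$.*

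*(a) For every $\lambda\ge0$, $z$ extends holomorphically to the disc $|\zeta-\lambda|\le R(\lambda)$, and $|z(\zeta)|\le17|x_0|$ there.*

*(b) For $\mu\ge\lambda\ge1$, we have $|x(\mu)-x(\lambda)|\le4e^{-\lambda}|x_0|$.*

## 3 The universal barrier and a matching solver

We first give the lower bound, then the solver, and then compare both with the fitted step.

**Theorem 1 (guidance barrier for every sampler).** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$\sigma_{\min}\le\tfrac12,\quad\sigma_{\max}\ge2,\quad0<\varepsilon\le10^{-3},\quad w\ge48\log(1/\varepsilon),\quad d\ge C_0w^2 .$$
*For every sampler that makes at most $\frac1{30}\sqrt{w\log(1/\varepsilon)}$ evaluations, there is a pair $C_{\rm c}=\frac12I\preceq C_{\rm u}\preceq I$ on which*
$$W_2(\mathrm{Law}(\hat x),\pi_w)>\varepsilon\sqrt d .$$
*This holds even if the sampler is told $C_{\rm c}$ and the spectrum of $C_{\rm u}$.*

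The hard covariances commute and have condition number at most 2. So no method with a fixed budget is accurate uniformly in $w$ and $d$, even when there is no singular terminal layer.

**The accelerated collocation step.** Proposition 2 allows long steps of high order, provided they are stable. We use Gauss collocation and solve its stage equations by an explicit accelerated iteration.

**Definition 1 (accelerated collocation step).** Fix an interval $[\lambda,\lambda+h]$, an input $z\in\mathbb R^d$ and integers $p,k\ge1$. Let $c_1,\dots,c_p$ be the Gauss–Legendre nodes of $[0,1]$. On $(\mathbb R^d)^p$ define
$$\mathcal T=\operatorname{diag}\bigl(h\widetilde M(\lambda+hc_i)\bigr)_i,\qquad \mathcal D:(e(c_i))_i\mapsto(e'(c_i))_i ,$$
where $e$ ranges over polynomials of degree at most $p$ with $e(0)=0$. Put
$$\mathbf z=(z,\dots,z),\qquad W=1+\frac{hg}{1+\sigma(\lambda+h)^2},\qquad\theta=(2W)^{-1/2}.$$
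Starting from $U_0=V_0=0$, compute for $n=0,\dots,k-1$
$$\begin{aligned}
Y_n&=(U_n+\theta V_n)/(1+\theta),\\
V_{n+1}&=(I+2\theta\mathcal D)^{-1}\bigl(V_n+2\theta(\mathcal D\mathbf z-\mathcal TY_n)\bigr),\\
U_{n+1}&=(U_n+\theta V_{n+1})/(1+\theta).
\end{aligned}\tag{6}$$
Take the polynomial of degree at most $p$ with value $z$ at $0$ and values $V_k$ at the nodes. The output is its value at $1$.

The step costs $pk$ evaluations, because $\widetilde Mv=(1-\alpha)v-D_w(v,\sigma)$. The inverse in (6) is that of a scalar $p\times p$ matrix that does not involve the model.

**Theorem 2 (a square-root solver).** *Let $w\ge0$, $0<\varepsilon\le\frac12$ and $0<\sigma_{\min}<\sigma_{\max}$. There is an explicit schedule of steps (6), depending only on these four numbers, that uses at most*
$$C\sqrt{1+w}\,\log^3(1/\varepsilon)$$
*evaluations, all at noise levels in $[\sigma_{\min},\sigma_{\max}]$. In every dimension, for every pair satisfying Hypothesis 1 and every $x_0$, its rescaled output $\hat x$ satisfies*
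$$|\hat x-x(\Lambda)|\le\varepsilon\,\rho(\Lambda)\,|x_0|.$$

**Corollary 1 (the optimal guidance tax).** *Let $\sigma_{\min}\le\frac12$ and $\sigma_{\max}\ge2$. Let $N^\star(w,\varepsilon)$ be the least budget with which, in every dimension $d$, some sampler has $W_2$ error at most $\varepsilon\sqrt d$ on all pairs satisfying Hypothesis 1. For $\varepsilon\le10^{-3}$ and $w\ge48\log(1/\varepsilon)$,*
$$\tfrac1{30}\sqrt w\,\log^{1/2}(1/\varepsilon)\;\le\;N^\star(w,\varepsilon)\;\le\;C\sqrt w\,\log^3(1/\varepsilon).$$
*The same bounds hold if only commuting pairs are allowed.*

This follows from Theorem 1, from Theorem 2 at tolerance $\varepsilon/2$, and from (3).

**The fitted step on the whole model.** On a mesh $0=\lambda_0<\dots<\lambda_K=\Lambda$, with $h_n=\lambda_{n+1}-\lambda_n$ and $r=e^{-h_n}$, Zhang's step is
$$x_{n+1}=D_{\rm c}+r(x_n-D_{\rm c})+(r^{1+w}-r)(D_{\rm u}-D_{\rm c}). \tag{7}$$
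The denoisers are evaluated at $(x_n,\sigma(\lambda_n))$.

**Theorem 3 (exact rate of the fitted step).**

*(a) Under Hypothesis 1, on every mesh with $\max_nh_n\le h$,*
$$|x_K-x(\Lambda)|\le C\min\{1,(1+w)h\}\,\rho(\Lambda)\,|x_0|.$$

*(b) Let $\sigma_{\min}\le\frac12$ and $\sigma_{\max}\ge2$. On a uniform mesh of step $h\le1$, some commuting pair satisfying Hypothesis 1 has*
$$W_2(\mathrm{Law}(x_K),\pi_w)\ge c\min\{1,(1+w)h\}\sqrt d.$$

*(c) For the same noise range and any mesh with $K\le w/6$, some such pair has error at least $c\sqrt d$.*

Part (a) covers all directions and arbitrary meshes. It replaces the factor $e^{w(w+2)h/2}-1$ in the Wasserstein bound of [1] by $C\min\{1,(1+w)h\}$. By (a) and (b), for small $\varepsilon$ the fitted step needs $\Theta((1+w)\Lambda/\varepsilon)$ uniform steps of size at most 1. Theorem 2 improves this count in each of $w$, $\Lambda$ and $\varepsilon$.

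## 4 Related work

The closest work is [1], from which we take the model, the choice of reference solution and the step (7). Instability of solvers at large guidance was reported earlier in [5]. Other analyses treat the continuous guided law [6, 7], the support of guided samples [8], and the discretization error for unguided Gaussian data [9]. We know of no earlier lower bound in $w$ that applies to all samplers.

Square-root savings on stiff problems are classical. They underlie Runge–Kutta–Chebyshev methods [10], whose relatives STORK [11] applies to diffusion sampling, and polynomial approximation of powers and exponentials [12]. Theorem 2 needs in addition an error bound with no hidden dependence on $w$ for a rotating operator. Proposition 2 provides it, in the spirit of the Kato–Tanabe theory of parabolic equations [13]. The weighted coercivity of Gauss collocation is standard [14], and collocation has been used for unguided probability flows, for example in [15]. Iteration (6) is Nesterov's acceleration [16] with an implicit nonsymmetric part, an idea found in [17]. The term $w(1+w)|Qx|^2$ in (5) has the form of the Feynman–Kac weight for guidance in [18].

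Theorem 1 follows the strategy of Chewi et al. [19], who reduce adaptive matrix–vector queries to block Krylov methods by rotation invariance. We prove a version for resolvents with adaptively chosen shifts and combine it with classical Bernstein–Walsh arguments for rational functions (see [20]). Liu [21] uses the resolvent form of Gaussian scores for unguided sampling. Xun and Price [22] prove lower bounds in the dimension for unguided sampling with approximate scores.

## 5 Discussion and limitations

**What is proved.** For ordered centered Gaussian pairs, the optimal number of evaluations at a fixed accuracy $\varepsilon\le10^{-3}$ is $\Theta(\sqrt w)$. The fitted step is first-order accurate on this whole class, with a constant of exact order $1+w$.

**What is not claimed.** The two bounds in Corollary 1 differ by a factor $\log^{5/2}(1/\varepsilon)$, so the dependence on $\varepsilon$ is not settled. The constants are large, and we have run no experiments. We therefore claim no gain at practical weights or on learned networks. Theorem 3 bounds additive error and does not replace the multiplicative estimate of [1] on discriminative coordinates.

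**Scope and outlook.** The lower bound applies to every model class that contains these Gaussians. The upper bound uses Gaussian structure. It is open whether it extends to mixtures with a shared covariance.

## Appendix A. Deferred proofs

### A.1 Proof of Proposition 1

Differentiation gives $A'=-2A+2A^2$ and $B'=-2B+2B^2$. Since $(A+B)Q+Q(A+B)=2(A^2-B^2)$, identity (4) follows.

From $M=gA-wB$ we get $M^2-wgQ^2=gA^2-wB^2$, because the mixed terms cancel. Hence
$$M'=-2M+2M^2-2wgQ^2 .$$
Inserting this into $E'=-2|Mx|^2+\langle x,M'x\rangle$ gives (5). ∎

### A.2 Proof of Proposition 2

**(a)** On the strip $|\operatorname{Im}\zeta|<\pi/4$, each of $A(\zeta)$ and $B(\zeta)$ is holomorphic and has a real orthonormal eigenbasis. The eigenvalues, and also $\alpha(\zeta)$, have the form $1/(1+u)$ with $\operatorname{Re}u\ge0$. They therefore lie within $\frac12$ of $\frac12$, which gives
$$\|A\|,\ \|I-B\|,\ \|Q\|,\ \|S\|,\ |\alpha|\le1,\qquad\|M\|\le g.$$
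The linear equations for $x$ and $\rho$ extend their solutions to the strip, and $|\rho(\zeta)|\ge e^{-|\zeta-\lambda|}\rho(\lambda)$.

If $\lambda\le1/g$, then $R(\lambda)=1/(25g)$, and Grönwall's inequality gives $|z(\zeta)|\le e^{2/25}|x_0|$ on the disc.

Now let $\lambda>1/g$. Put $\ell=\min\{\lambda,1\}/10$ and $\mu=\lambda-\ell/2$. Solve $U'=SU$ with $U(\mu)=I$. Identity (4) holds on the strip and $S^\top=S$, so
$$Q(\zeta)=U(\zeta)Q(\mu)U(\zeta)^\top,$$
where $\top$ is the transpose without conjugation. Let $y=U^\top x$ and $H=wQ(\mu)\succeq0$. Then
$$y'=Fy-PHy,\qquad F=U^\top(B-I)U^{-\top},\qquad P=U^\top U.$$
For $|\zeta-\mu|\le\frac1{10}$ we have $\|U^{\pm1}\|\le e^{0.1}$ and $\|U-I\|\le e^{0.1}-1$. Thus $\|F\|\le\frac54$ and $\|P-I\|\le\frac14$.

Follow a ray $\zeta=\mu+se^{i\phi}$ with $|\phi|\le\pi/3$ and $0\le s\le\ell$. Using the Hermitian inner product, set $V=|y|^2+\ell\langle y,Hy\rangle$. Then
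$$\begin{aligned}
\frac{dV}{ds}&=2\operatorname{Re}\bigl\langle y+\ell Hy,\;e^{i\phi}(Fy-PHy)\bigr\rangle\\
&\le\tfrac52|y|^2+3|y||Hy|-2\ell\bigl(\cos\phi-\tfrac14\bigr)|Hy|^2\\
&\le\Bigl(\frac52+\frac9{2\ell}\Bigr)|y|^2\le\frac5\ell V.
\end{aligned}$$
So $V(s)\le e^5V(0)$. By (5), $E$ is nonincreasing, and $(|x|^2)'=-2E$. Therefore
$$V(0)\le|x(\mu)|^2+\ell E(\mu)\le|x(\mu-\ell)|^2\le e^{0.3}\rho(\lambda)^2|x_0|^2 .$$
The rays cover the disc of radius $0.4\,\ell=R(\lambda)$ about $\lambda$. On that disc $z=U^{-\top}y/\rho$, so
$$|z(\zeta)|\le e^{0.1+2.5+0.15+0.04}|x_0|\le17|x_0|.$$

**(b)** Let $E_Q=w\langle x,Qx\rangle$, so that $0\le E_Q\le E$. By (4) and $S=2A-Q-I$, we have $\langle x,Q'x\rangle\le4\langle Ax,Qx\rangle$. Hence
$$E_Q'\le-2|wQx|^2+2\langle Ax,wQx\rangle\le|Ax|^2-|wQx|^2.$$
Since $|Ax|^2\le E$, identity (5) gives $\int_\lambda^\infty|Ax|^2\le\frac12E(\lambda)$. The last display then gives $\int_\lambda^\infty|wQx|^2\le\frac32E(\lambda)$. Together these yield $\int_\lambda^\infty|x'|^2\le4E(\lambda)$.

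By (5) again, $|x_0|^2\ge2\int_0^\lambda E\ge(e^{2\lambda}-1)E(\lambda)$. For $\lambda\ge1$, Cauchy–Schwarz on unit intervals now gives
$$\int_\lambda^\infty|x'|\le\sum_{k\ge0}2\sqrt{E(\lambda+k)}\le\frac{2e^{-\lambda}|x_0|}{(1-e^{-1})\sqrt{1-e^{-2}}}\le4e^{-\lambda}|x_0|.\qquad∎$$

### A.3 Proof of Theorem 1

Put $L=\log(1/\varepsilon)$. We may assume that the sampler makes exactly $N=\lfloor\sqrt{wL}/30\rfloor\ge1$ evaluations. Let $\mathcal R_N$ be the set of functions
$$F(b)=\frac{P(b)}{\prod_{j=1}^N(b+t_j)},\qquad P\in\mathbb R[b],\quad\deg P\le N,\quad t_j>0.$$

**Lemma 1 (what $N$ evaluations can reach).** *Let $d\ge2N+2$, let $\Delta\succeq\frac12I$ be a fixed diagonal matrix, and let $O$ be a Haar orthogonal matrix. Run the sampler on $C_{\rm c}=\frac12I$ and $C_{\rm u}=O\Delta O^\top$. On an extension of the probability space there are independent $\psi_1,\dots,\psi_{N+1}\sim\mathcal N(0,I)$ such that, almost surely,*
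$$O^\top\hat x=\sum_{k=1}^{N+1}F_k(\Delta)\psi_k\qquad\text{with }F_k\in\mathcal R_N.$$
*The $F_k$ are random and may depend on all the $\psi_i$.*

*Proof.* Condition on the sampler's own randomness. The $k$th evaluation, at $(v_k,\sqrt{t_k})$, is equivalent to learning $O(\Delta+t_kI)^{-1}O^\top v_k$. We reveal $O$ gradually, first $O^\top v_k$ and then the image under $O$ of $(\Delta+t_kI)^{-1}O^\top v_k$.

At each stage, $O^\top$ is known on a subspace $V$, with image $V'$. Given the past, $O$ is uniform among the orthogonal matrices with this restriction. Indeed, each revelation applies $O$ or $O^\top$ to a vector determined by the past, and invariance of Haar measure preserves the property. Each evaluation will raise $\dim V$ by at most 2.

To reveal $O^\top v_k$, choose from the past a unit vector $e\perp V$ with $v_k\in V+\mathbb Re$, and reveal $O^\top e$. This vector is uniform on the unit sphere of $V'^\perp$. Draw an independent chi variable $\chi$ with $d-\dim V$ degrees of freedom and an independent standard Gaussian $\psi^\parallel$ in $V'$. Set
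$$\psi_k=\chi\,O^\top e+\psi^\parallel.$$
Given the past, including the earlier $\psi_i$, this vector has law $\mathcal N(0,I)$. So the $\psi_k$ are independent. The revelation enlarges $V'$ to $V'+\mathbb R\psi_k$.

The second revelation adds $(\Delta+t_kI)^{-1}O^\top v_k$ to $V'$. By induction, after $k$ evaluations,
$$V'\subset\Bigl\{\prod_{j\le k}(\Delta+t_jI)^{-1}\sum_{i\le k}P_i(\Delta)\psi_i:\ \deg P_i\le k\Bigr\}.$$
Finally reveal $O^\top\hat x$ in the same way as $O^\top v_k$. This introduces $\psi_{N+1}$ and proves the lemma. ∎

Put $\gamma=3L/w\le\frac1{16}$, $m=\lceil2w\rceil$ and $\Gamma=\varepsilon^{-4/15}$.

**Lemma 2 (one grid for all poles).** *There are $b_1,\dots,b_m\in[\frac12+\gamma,1]$ such that every $F\in\mathcal R_N$ satisfies*
$$F(\tfrac12)^2\le\frac{2\Gamma^2}m\sum_{l=1}^mF(b_l)^2 .$$

*Proof.* Let $\eta=\sqrt{2\gamma}$ and define
$$b(\xi)=\frac{\frac12+\gamma-u(\xi)}{1-u(\xi)},\qquad u(\xi)=\eta^2\Bigl(\frac{1-\xi}{1+\xi}\Bigr)^2 .$$
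This rational map has degree 2 and sends the unit circle into $[\frac12+\gamma,1]$. It satisfies $b(0)=\frac12$ and $b(1/\xi)=b(\xi)$. Take $b_l=b(e^{2\pi il/m})$.

The two solutions of $b(\xi)=-t_j$ are $-q_j$ and $-1/q_j$, where
$$q_j=\frac{\kappa_j-\eta}{\kappa_j+\eta},\qquad\kappa_j=\Bigl(\frac{\frac12+\gamma+t_j}{1+t_j}\Bigr)^{1/2}\in[2^{-1/2},1].$$
Here $\eta/\kappa_j\le2\sqrt\gamma\le\frac12$. Since $(1+s)/(1-s)\le3^{2s}$ on $[0,\frac12]$,
$$\prod_jq_j^{-1}\le3^{4N\sqrt\gamma}\le e^{8N\sqrt{L/w}}\le\Gamma .$$

Let $f=F\circ b$ and $\mathcal B(\xi)=\prod_j(\xi+q_j)/(1+q_j\xi)$. As $F$ is finite at infinity, $f\mathcal B$ is holomorphic on the closed unit disc. On the circle, $f$ is real and $|\mathcal B|=1$. Write $\|\cdot\|_2$ for the normalized $L^2$ norm on the circle. The mean value property gives
$$|F(\tfrac12)|\le\Gamma\|f\|_2. \tag{8}$$

It remains to discretize $\|f\|_2$. Let $r=1-\eta/(2N)$. Then $r>q_j$, because $1-q_j>\eta$. On $|\xi|=r$, each factor of $\mathcal B$ has modulus at least
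$$\frac{r-q_j}{1-q_jr}\ge1-(1-r)\frac{1+q_j}{1-q_j}\ge1-\frac1{2N},$$
so $|\mathcal B|\ge\frac12$ there. The $L^2$ means of $f\mathcal B$ increase with the radius. Hence the Laurent coefficients $f_k=f_{-k}$ of $f$ satisfy $\sum_{k>0}|f_k|^2r^{-2k}\le4\|f\|_2^2$.

Since $r^{-k}\ge e^{k(1-r)}\ge ek(1-r)$, the angular derivative obeys $\|\partial f\|_2\le(3N/\eta)\|f\|_2$. The error of an $m$-point Riemann mean is at most the total variation divided by $m$. Using $N/\eta\le w/(30\sqrt6)$, we obtain
$$\Bigl|\frac1m\sum_lF(b_l)^2-\|f\|_2^2\Bigr|\le\frac{4\pi}m\|f\|_2\|\partial f\|_2\le\frac{12\pi N}{m\eta}\|f\|_2^2\le\tfrac12\|f\|_2^2 .$$
With (8), this proves the lemma. ∎

**The target law.** Let $C_{\rm c}=\frac12I$, $s=\sigma_{\min}^2\le\frac14$ and $T=\sigma_{\max}^2\ge4$. Integrating (1) on each eigenvector, as in [1, Lemma 1], gives $\pi_w=\mathcal N(0,\varphi(C_{\rm u})^2)$, where
$$\varphi(b)=\Bigl(\frac{T(\frac12+s)}{\frac12+T}\Bigr)^{1/2}\Bigl(1-\frac{(b-\frac12)(T-s)}{(b+s)(\frac12+T)}\Bigr)^{w/2}.$$
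For $\frac12\le b\le1$ we have $(T-s)/(\frac12+T)\ge\frac56$ and $b+s\le\frac54$. Therefore
$$\tfrac23\le\varphi(\tfrac12)\le1,\qquad\varphi(b)\le\varphi(\tfrac12)\,e^{-w(b-1/2)/3}. \tag{9}$$
In particular $\varphi(b_l)\le\varepsilon$ for every $l$.

**The hard pair.** Let $n=\lfloor d/(2m)\rfloor$, so that $d/4\le mn\le d/2$. Let $\Delta$ have blocks $b_lI_n$ for $l=1,\dots,m$, and one block $\frac12I_{d-mn}$. Apply Lemma 1. Split the Gaussian matrix $[\psi_1\cdots\psi_{N+1}]$ into the corresponding row blocks $\Psi_1,\dots,\Psi_m$ and $\Psi_0$.

The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, all lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [23, Corollary 5.35]. We have $N+1\le w$, and $n/w$ is as large as we wish when $C_0$ is large. Take $t=\sqrt n/4$. A union bound shows that, with probability at least $0.9$,
$$\|\Psi_0\|\le2\sqrt d,\qquad|\Psi_lv|\ge\tfrac12\sqrt n\,|v|\quad\text{for all }v\text{ and all }l\ge1.$$

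Let $\Pi$ project onto the eigenspace of $C_{\rm u}$ for the eigenvalue $\frac12$, and let $\mathbf F=(F_1,\dots,F_{N+1})$. The blocks of $O^\top\hat x$ are $\Psi_0\mathbf F(\frac12)$ and $\Psi_l\mathbf F(b_l)$. On the event above, Lemma 2 gives
$$|\Pi\hat x|^2\le4d\,|\mathbf F(\tfrac12)|^2\le\frac{8d\,\Gamma^2}m\sum_l|\mathbf F(b_l)|^2\le128\,\Gamma^2|(I-\Pi)\hat x|^2 .$$
By Fubini's theorem there is a fixed $O$ for which, with probability at least $0.9$,
$$|\Pi\hat x|\le12\,\Gamma\,|(I-\Pi)\hat x|. \tag{10}$$

**Conclusion.** Suppose that for this $O$ we could couple $\hat x$ with $X\sim\pi_w$ so that $\mathbb E|\hat x-X|^2\le\varepsilon^2d$. By (9), also $\mathbb E|(I-\Pi)X|^2\le\varepsilon^2d$. By Markov's inequality, each of $|\hat x-X|$ and $|(I-\Pi)X|$ is at most $2\varepsilon\sqrt d$ with probability at least $\frac34$. Since $\Pi$ has rank at least $d/2$ and $\varphi(\frac12)\ge\frac23$, we have $|\Pi X|\ge\frac13\sqrt d$ with probability at least $0.9$, for large $C_0$.

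These three events and (10) occur together with positive probability. On their intersection, $\frac13-2\varepsilon\le48\Gamma\varepsilon$. Hence
$$\tfrac13\le50\,\varepsilon^{11/15}\le50\cdot10^{-2.2}<0.32,$$
a contradiction. The matrix $\Delta$ was fixed in advance, so knowing it does not help the sampler. ∎

### A.4 Proof of Theorem 2

**Lemma 3 (one step).** *Let $h\le R(\lambda)/4$, and let $\widehat{\mathcal S}$ be the linear map of Definition 1. There is a linear map $\mathcal S$ with $\|\mathcal S\|\le1$ such that*
$$|\mathcal Sz(\lambda)-z(\lambda+h)|\le12\cdot3^{-p}|x_0|,\qquad\|\widehat{\mathcal S}-\mathcal S\|\le64p^6(1+\theta)^{-k/2}.$$

*Proof.* Let $\beta_i>0$ be the Gauss weights. They sum to 1, and the rule is exact up to degree $2p-1$. Put
$$\langle X,Y\rangle_*=\sum_i\frac{\beta_i}{c_i}\langle X_i,Y_i\rangle.$$
For this inner product $\mathcal T$ is self-adjoint, and $0\preceq\mathcal T\preceq WI$ by (2).

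Let $X=(e(c_i))_i$ with $\deg e\le p$ and $e(0)=0$. Exactness of the rule and integration by parts give
$$\|X\|_*^2=\int_0^1\frac{|e|^2}\tau\,d\tau,\qquad\langle X,\mathcal DX\rangle_*=\int_0^1\frac{\langle e,e'\rangle}\tau\,d\tau\ge\tfrac12|e(1)|^2+\tfrac12\|X\|_*^2. \tag{11}$$
In particular $\mathcal D+\mathcal T$ and $I+2\theta\mathcal D$ are invertible.

*Stability.* Let $X$ solve $(\mathcal D+\mathcal T)X=\mathcal D\mathbf z$. Let $q$ be the polynomial of degree at most $p$ with $q(0)=z$ and $q(c_i)=X_i$, and define $\mathcal Sz=q(1)$. Then $q'(c_i)=-(\mathcal TX)_i$, so
$$|q(1)|^2-|q(0)|^2=2\sum_i\beta_i\langle q(c_i),q'(c_i)\rangle\le0.$$

*Consistency.* Take the input $z=z(\lambda)$ and put $Z(\tau)=z(\lambda+h\tau)$. By Proposition 2(a), $|Z|\le17|x_0|$ on $|\tau|\le4$. Let $P$ interpolate $Z$ at $0,c_1,\dots,c_p$, and let $\varpi(\tau)=\tau\prod_i(\tau-c_i)$. Hermite's formula is
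$$Z(\tau)-P(\tau)=\varpi(\tau)\cdot\frac1{2\pi i}\oint_{|\zeta|=4}\frac{Z(\zeta)\,d\zeta}{\varpi(\zeta)(\zeta-\tau)}.$$
On $[0,1]$ the second factor has norm at most $\delta:=6\cdot3^{-p}|x_0|$. Also $|\varpi(1)|\le1$ and $|\varpi'(c_i)|\le c_i$. So $|Z(1)-P(1)|\le\delta$, and the vector $\mathbf d=((Z-P)'(c_i))_i$ has $\|\mathbf d\|_*\le\delta$.

The node values $\mathbf e$ of $e=q-P$ solve $(\mathcal D+\mathcal T)\mathbf e=\mathbf d$. Pairing with $\mathbf e$ and using (11) gives
$$|e(1)|^2+\|\mathbf e\|_*^2\le2\delta\|\mathbf e\|_*\le\delta^2+\|\mathbf e\|_*^2.$$
Thus $|q(1)-Z(1)|\le2\delta$, which is the first bound.

*Convergence of (6).* Let the input $z$ be arbitrary. Write $u,v,y,u_+,v_+$ for $U_n,V_n,Y_n,U_{n+1},V_{n+1}$ with $X$ subtracted from each. Then
$$u_+=\frac{u+\theta v_+}{1+\theta},\qquad u_+-y=\frac{\theta(v_+-v)}{1+\theta},\qquad v_+-v=-2\theta(\mathcal Ty+\mathcal Dv_+).$$
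Let $\Phi(u)=\frac12\langle u,\mathcal Tu\rangle_*$. Expand $\Phi$ at $y$ and use $W\theta^2=\frac12$:
$$\begin{aligned}
(1+\theta)\Phi(u_+)\le{}&\bigl[\Phi(y)+\langle\mathcal Ty,u-y\rangle_*\bigr]+\theta\bigl[\Phi(y)-\langle\mathcal Ty,y\rangle_*\bigr]\\
&+\theta\langle\mathcal Ty,v_+\rangle_*+\tfrac14\|v_+-v\|_*^2 .
\end{aligned}$$
By convexity the first bracket is at most $\Phi(u)$. The second is nonpositive. The equation for $v_+-v$ and (11) give
$$\theta\langle\mathcal Ty,v_+\rangle_*\le\tfrac14\bigl(\|v\|_*^2-\|v_+\|_*^2-\|v_+-v\|_*^2\bigr)-\tfrac\theta2\|v_+\|_*^2.$$
So $\Phi(u)+\frac14\|v\|_*^2$ shrinks by at least the factor $1+\theta$ in each iteration. By (11), $\|X\|_*\le2\|\mathcal D\mathbf z\|_*$, and the initial value of this quantity is at most $\frac12\langle X,\mathcal D\mathbf z\rangle_*\le\|\mathcal D\mathbf z\|_*^2$. Hence
$$\|V_k-X\|_*\le2(1+\theta)^{-k/2}\|\mathcal D\mathbf z\|_*. \tag{12}$$

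For $\deg e\le p$, the inequalities of Markov and Nikolskii on $[0,1]$ state that $\max|e'|\le2p^2\max|e|$ and $\max|e|\le(p+1)\|e\|_{L^2}$. The shifted Legendre polynomial attains its maximum modulus at $0$, so the first inequality gives $c_i\ge1/(2p^2)$. Therefore $\|Y\|_*\le2p\max_i|Y_i|$ for every $Y$. When $e(0)=0$, the second inequality gives $\max|e|\le2p\,\|(e(c_i))_i\|_*$.

It follows that $\|\mathcal DY\|_*\le8p^4\|Y\|_*$, and so $\|\mathcal D\mathbf z\|_*\le16p^5|z|$. It also follows that $|\widehat{\mathcal S}z-\mathcal Sz|\le2p\|V_k-X\|_*$. With (12), this proves the second bound. ∎

**The schedule.** Put
$$\lambda_0=\min\Bigl\{\Lambda,\ \max\Bigl\{0,\ \log\Bigl(\sigma_{\max}\sqrt{\tfrac{\varepsilon}{2g}}\Bigr)\Bigr\}\Bigr\},\qquad\lambda_*=\log\frac{16\sqrt{1+\sigma_{\max}^2}}\varepsilon .$$
Then $\lambda_*>\max\{1,\lambda_0\}$. Set $\lambda_{j+1}=\min\{\lambda_j+R(\lambda_j)/4,\Lambda,\lambda_*\}$ until $\lambda_J=\min\{\Lambda,\lambda_*\}$. Let $h_j,W_j,\theta_j$ be the quantities of Definition 1 on the $j$th interval. Distribute the tolerance by
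$$\omega_j=(W_j/g)^{1/4},\qquad\Sigma=\sum_j\omega_j,\qquad\delta_j=\frac{\varepsilon\,\omega_j}{8\Sigma}.$$
Take the least $p_j$ with $12\cdot3^{-p_j}\le\delta_j$, and then the least $k_j$ with $64p_j^6(1+\theta_j)^{-k_j/2}\le\delta_j$. Start from $\hat z_0=x_0$, apply the $J$ steps, and return $\hat x=\rho(\lambda_J)\hat z_J$. The case $J=0$ is allowed.

**The error.** Let $e_j=|\hat z_j-z(\lambda_j)|$. If $\lambda_0=0$, then $e_0=0$. Otherwise $\sigma(\lambda_0)^2\ge2g/\varepsilon$, and (2) gives
$$e_0\le|x_0|\int_0^{\lambda_0}g\sigma^{-2}\,d\lambda\le\tfrac\varepsilon4|x_0|.$$
By Lemma 3, $e_{j+1}\le(1+\delta_j)e_j+2\delta_j|x_0|$. Since $\sum\delta_j\le\varepsilon/8$, we get $e_J\le\frac12e^{1/16}\varepsilon|x_0|$. This suffices if $\lambda_J=\Lambda$.

Otherwise $\lambda_J=\lambda_*$. Then $\sigma(\lambda_*)\le\varepsilon/16$, so $\rho(\lambda_*)\le1.001\rho(\Lambda)$. Proposition 2(b) gives
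$$|x(\Lambda)-x(\lambda_*)|\le\frac{\varepsilon|x_0|}{4\sqrt{1+\sigma_{\max}^2}}\le\tfrac\varepsilon4\rho(\Lambda)|x_0|.$$
The two errors sum to at most $\varepsilon\rho(\Lambda)|x_0|$.

**The cost.** Let $L=\log(1/\varepsilon)$. Apart from the last step, which may be shorter, the mesh has three phases:

- At most 101 steps have length $1/(100g)$.
- The lengths then grow by the factor $1.01$ until $\lambda_j\ge1$.
- All later lengths equal $1/100$.

Since $\lambda_J-\lambda_0\le C(L+\log g)$, we have $J\le C(L+\log g)$. By the definition of $W_j$,
$$\Sigma\le Jg^{-1/4}+\sum_j\Bigl(\frac{h_j}{1+\sigma(\lambda_{j+1})^2}\Bigr)^{1/4}.$$
The first term is at most $CL$. In the sum, the steps with $\lambda_j<1$ contribute $O(1)$ by a geometric series. So do the later steps with $\sigma(\lambda_{j+1})\ge1$. At most $CL$ steps remain, because $\lambda_*-\max\{0,\log\sigma_{\max}\}\le\log(23/\varepsilon)$. Hence $\Sigma\le CL$.

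Since $\omega_j\le2^{1/4}$, step $j$ costs
$$p_jk_j\le C\sqrt{W_j}\log^2\frac1{\delta_j}\le C\sqrt g\,\omega_j^2\Bigl(L^2+\log^2\frac2{\omega_j}\Bigr)\le C\sqrt g\,L^2\omega_j.$$
Summing over $j$ gives $C\sqrt g\,L^3$. ∎

### A.5 Proof of Theorem 3

Step (7) multiplies the state by the symmetric matrix
$$G_n=I-(1-r)A-(r-r^g)Q=(I-A)+rB+r^gQ\succeq0,$$
with all matrices taken at $\lambda_n$. The second form is the decomposition found in [1]. We will use the identity
$$1-(1-r^2)s-\bigl(1-(1-r)s\bigr)^2=(1-r)^2s(1-s). \tag{13}$$

**(a)** By (13) with $s=\alpha$,
$$\|G_n\|\le1-(1-r)\alpha\le\rho(\lambda_{n+1})/\rho(\lambda_n).$$
So the error never exceeds $2\rho(\Lambda)|x_0|$. We may therefore assume that $gh$ is below a small absolute constant.

We rescale with some room to spare. Put
$$\bar\rho^2=\frac{2+\sigma^2}{2+\sigma_{\max}^2}\le2\rho^2,\qquad\bar\alpha=\frac{\sigma^2}{2+\sigma^2},\qquad\bar A=A-\bar\alpha I,\qquad H=\bar A+wQ .$$
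Then $y=x/\bar\rho$ solves $y'=-Hy$, and $0\preceq H\preceq gI$.

Checking eigenvalues gives $\bar A\succeq A/(2+\sigma^2)$ and $I-A\preceq2I/(2+\sigma^2)$. The same holds with $B$ in place of $A$. Since $\bar\alpha I\preceq B\preceq A$, it follows that
$$A(I-A),\quad B(I-B),\quad\bar\alpha(1-\bar\alpha)I\ \preceq\ 2\bar A. \tag{14}$$
Now $H'=-2gA(I-A)+2wB(I-B)+2\bar\alpha(1-\bar\alpha)I$, so
$$\pm H'\preceq4gH. \tag{15}$$

Let $\kappa=\bar\rho(\lambda_{n+1})/\bar\rho(\lambda_n)\in[r,1]$, and write $G_n/\kappa=I-h_n\widehat H_n$. As above, $0\preceq G_n/\kappa\preceq I$. We have
$$\kappa h_n\widehat H_n=(1-r)\bar A+(r-r^g)Q+\bigl(\kappa-1+(1-r)\bar\alpha\bigr)I.$$
By (13) and (14), the last term lies between $0$ and $Ch_n^2\bar A$. Also
$$\kappa=1+O(h),\qquad1-r=h_n(1+O(h)),\qquad r-r^g=wh_n(1+O(gh)).$$
Together with (15), this shows that for $\lambda\in[\lambda_n,\lambda_{n+1}]$,
$$\pm\bigl(H(\lambda)-\widehat H_n\bigr)\preceq Cgh\,H(\lambda),\qquad\tfrac12H(\lambda)\preceq\widehat H_n\preceq2H(\lambda). \tag{16}$$

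Let $\hat y$ interpolate the points $y_n=x_n/\bar\rho(\lambda_n)$ linearly, and put $e=\hat y-y$. On the $n$th interval,
$$e'=-He+(H-\widehat H_n)y_n-(\lambda-\lambda_n)H\widehat H_ny_n.$$
Write $|v|_H^2=\langle v,Hv\rangle$. By (16) and $H\preceq gI$, the inner product of $e$ with each of the last two terms is at most $Cgh\,|e|_H|y_n|_{\widehat H_n}$. Hence
$$(|e|^2)'\le-2|e|_H^2+Cgh\,|e|_H|y_n|_{\widehat H_n}\le C(gh)^2|y_n|_{\widehat H_n}^2 .$$
Since $0\preceq I-h_n\widehat H_n\preceq I$, we have $h_n|y_n|^2_{\widehat H_n}\le|y_n|^2-|y_{n+1}|^2$. Integrating and summing gives $|e(\Lambda)|\le Cgh|x_0|$. Multiplying by $\bar\rho(\Lambda)$ proves (a).

**(b), (c)** Take $C_{\rm c}=\frac12I$ and $C_{\rm u}=bI$. The output has law $\mathcal N(0,\hat\varphi(b)^2I)$ with $\hat\varphi(b)=\sigma_{\max}\prod_nG_n(b)$. So the $W_2$ error equals $|\hat\varphi(b)-\varphi(b)|\sqrt d$.

First consider (b) with $w<54$, and take $b=\frac12$. By (13), the squared ratio of $G_n$ to the exact one-step factor is at most $1-(1-r)^2A(1-A)$. At least $1/(2h)$ steps start at some $\sigma\in(\frac12,2]$, where $A\in[\frac13,\frac89]$. Thus $\hat\varphi(\frac12)\le e^{-ch}\varphi(\frac12)$, and (9) gives the claim.

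In all remaining cases $w\ge6$. Let $b=\frac12+\frac1w$. The scalar $Q(\lambda)$ is unimodal and at most $1/(2w)$, so its total variation is at most $1/w$. Put
$$\mathcal I=\log\frac{\varphi(\frac12)}{\varphi(b)}=w\int_0^\Lambda Q\,d\lambda,\qquad\widehat{\mathcal I}=\log\frac{\hat\varphi(\frac12)}{\hat\varphi(b)}=-\sum_n\log(1-u_n),$$
where $u_n=(r-r^g)Q(\lambda_n)/G_n(\frac12)$. As $G_n(\frac12)\ge r$, we have $0\le u_n\le(1-r^w)Q(\lambda_n)$.

By (9), $\mathcal I\ge\frac13$. Integrating $Q$ over the whole line gives $\mathcal I\le\frac w2\log(2b)\le1$. So $\varphi(\frac12)$ and $\varphi(b)$ are both at least $2/(3e)$. If $\mathcal I-\widehat{\mathcal I}\ge\delta$ with $0<\delta\le1$, then $|\log(\hat\varphi/\varphi)|\ge\delta/2$ at one of the two points, and the error there is at least $c\delta\sqrt d$.

For (c), we have $u_n\le1/(2w)$, so $\widehat{\mathcal I}\le K/w\le\frac16\le\mathcal I-\frac16$.

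For (b) with $w\ge54$, let $\nu=\min\{1,wh\}$. We have
$$u_n\le\frac\nu{2w},\qquad wh\sum_nQ(\lambda_n)\le\mathcal I+h,\qquad\frac{1-e^{-wh}}{wh}\le1-\frac\nu3.$$
Using $-\log(1-u)\le u(1+2u)$ for $0\le u\le\frac12$, we conclude that
$$\widehat{\mathcal I}\le\Bigl(1+\frac\nu w\Bigr)\frac{1-e^{-wh}}{wh}(\mathcal I+h)\le\Bigl(1+\frac\nu w\Bigr)\Bigl(\mathcal I-\frac\nu9+\frac\nu w\Bigr)\le\mathcal I-\frac\nu9+\frac{3\nu}w\le\mathcal I-\frac\nu{18}.$$
Since $\min\{1,gh\}\le2\nu$, this proves (b). ∎
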